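\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lb}{\overline{L}}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Property}
\newtheorem{rem}{Remark}

\title{Short proofs for continuous \textit{indetermination}\\
and average likelihood minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertrand, Broniatowski and Marcotorchino showed that the
\textit{indetermination} coupling $f(x)+g(y)-1$ minimizes the average
likelihood among densities with margins $f$ and $g$. This note derives their
theorem from a single integral identity. It also replaces the long computation
behind their description of the margins sharing an indetermination copula by a
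short argument without derivatives, which recovers a family of solutions they
had excluded. Lastly, it computes the Bahadur slope of their test without
quoting any large deviation theorem.
\end{abstract}

\noindent\textbf{Keywords:} Indetermination, Average likelihood, Copula,
Bahadur slope

\section{Introduction}

Two independent draws from a discrete law $\pi$ coincide with probability
$\sum\pi^2$. For a density the corresponding quantity is $\int\pi^2$, the
average likelihood of $\pi$ against itself. Bertrand, Broniatowski and
Marcotorchino~\cite{BBM} studied the law which makes it smallest when both
margins are imposed. The purpose of this note is to simplify their proofs.

For discrete margins $\mu$ and $\nu$ on $p$ and $q$ points, the minimizer is
the \textit{indetermination} coupling of Marcotorchino~\cite{MAR84},
\[
\pi^+_{u,v}=\frac{\mu_u}{q}+\frac{\nu_v}{p}-\frac1{pq},
\]
provided that it is nonnegative. The recent paper~\cite{B26} obtains this from
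the Karush--Kuhn--Tucker conditions, treats arbitrary discrete margins, and
reviews earlier work based on orthogonal projections. The continuous coupling
and its copula are traced in~\cite{BBM} to~\cite{MC13} and~\cite{HUY15}. For
the three continuous results below we know of no simpler proofs than those
of~\cite{BBM}, so we compare with these.

The result which gives~\cite{BBM} its title is its Theorem~1: the coupling
$\pi^+$ minimizes the average likelihood, and the minimum is the average
likelihood of $\pi^+$ against any density with the same margins. The two
assertions are established there by separate computations. We keep only the
shorter one, since it implies both (Theorem~\ref{th:min}). The principle is
the familiar one of orthogonal projection.

The longest proof in~\cite{BBM}, a four-part appendix, determines which margins
share an indetermination copula. Our main simplification lies there. The
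copula has the form $uv-a(u)b(v)$, a class studied by Rodr\'iguez-Lallena and
\'Ubeda-Flores~\cite{RU04}. This factorization already appears in
\cite[Property~5 and Section~2.5]{BBM}, but is not used to find the margins.
If the cumulative distribution function is factorized in the same way, the
problem reduces to comparing two products (Property~\ref{prop:local}). The
argument also shows that the sign restriction in \cite[Property~4]{BBM} is
incorrect.

The last result of~\cite{BBM} is the Bahadur slope~\cite{Bah67} of a test of
indetermination, deduced from Cram\'er's theorem. We obtain the slope and the
required case of Cram\'er's theorem from one finite-sample inequality, with no
topology on measures. The method is classical: Chernoff's
bound~\cite{Che52} is matched by exponential tilting and Chebyshev's
inequality, as in~\cite{SGB67}. The gain in this part is a self-contained
proof, which is of course longer than a citation. A short proof of Cram\'er's
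theorem for general real variables is given in~\cite{CP11}.

Section~\ref{sec:copula} deals with the coupling and its copula.
Section~\ref{sec:likelihood} deals with the average likelihood and the test,
and relies only on subsection~\ref{ssec:coupling}. No result of~\cite{BBM} is
assumed.

\section{Continuous indetermination}\label{sec:copula}

\subsection{The coupling}\label{ssec:coupling}

Let $f,g$ be probability densities on $[0,1]$, with cumulative distribution
functions $F,G$. We write $m_f$ and $M_f\le\infty$ for the essential infimum
and supremum of $f$, and $\Omega_{f,g}$ for the set of densities on $[0,1]^2$
with margins $(f,g)$.

\begin{mydef}[Independence and indetermination]
\[
\pi^\times(x,y)=f(x)g(y),\qquad \pi^+(x,y)=f(x)+g(y)-1.
\]
\end{mydef}

Integrating $\pi^+$ in $y$ gives $f$, and integrating it in $x$ gives $g$.
Hence $\pi^+\in\Omega_{f,g}$ exactly when it is nonnegative almost everywhere,
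that is, when
\begin{equation}\label{cond}
m_f+m_g\ge1.
\end{equation}
As in~\cite{BBM}, this hypothesis is in force throughout. The cumulative
distribution function of $\pi^+$ is
\begin{equation}\label{eq:cdf}
\Pi^+_{F,G}(x,y)=yF(x)+xG(y)-xy=F(x)G(y)-\bigl(x-F(x)\bigr)\bigl(y-G(y)\bigr).
\end{equation}

If a margin is uniform, then $\pi^+=\pi^\times$. Otherwise we call $(f,g)$
\emph{nondegenerate}. In that case $m_f,m_g<1$, and~\eqref{cond} gives
\begin{equation}\label{eq:nondeg}
0<m_f<1<M_f,\qquad 0<m_g<1<M_g.
\end{equation}

\subsection{Margins sharing an indetermination copula}

Let $(f,g)$ be nondegenerate. By~\eqref{eq:nondeg}, $F$ and $G$ are increasing
homeomorphisms of $[0,1]$. Put
\[
a=F^{-1}-\id,\qquad b=G^{-1}-\id .
\]
Neither function vanishes identically.

\begin{mydef}[Indetermination copula]
\begin{equation}\label{eq:cop}
\mathbf C^+_{F,G}(u,v)=\Pi^+_{F,G}\bigl(F^{-1}(u),G^{-1}(v)\bigr)=uv-a(u)b(v).
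\end{equation}
\end{mydef}

The next two statements together give Properties~4 and~5 of~\cite{BBM}, with
the range of $\lambda$ corrected.

\begin{prop}[Shared copula]\label{prop:local}
Let $r,s$ be any densities on $[0,1]$, with cumulative distribution functions
$R,S$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\mathbf C^+_{F,G}$ couples $R$ and $S$ under indetermination, that
is, $\mathbf C^+_{F,G}(R(x),S(y))=\Pi^+_{R,S}(x,y)$ for all $x,y$;
\item[(ii)] $R$ and $S$ are invertible and, for some real $\lambda\ne0$,
\[
F^{-1}-\id=\lambda\,(R^{-1}-\id),\qquad
G^{-1}-\id=\lambda^{-1}(S^{-1}-\id);
\]
\item[(iii)] $R$ and $S$ are invertible and
$\mathbf C^+_{R,S}=\mathbf C^+_{F,G}$.
\end{enumerate}
\end{prop}

\begin{proof}
By~\eqref{eq:cdf} and~\eqref{eq:cop}, assertion (i) reads
\[
a(R(x))\,b(S(y))=\bigl(x-R(x)\bigr)\bigl(y-S(y)\bigr).
\]
Since $R$ and $S$ map onto $[0,1]$, the left side is nonzero at some point
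$(x_0,y_0)$. Put $\lambda=(y_0-S(y_0))/b(S(y_0))\neq0$. Setting first $y=y_0$
and then $x=x_0$ gives
\[
x=R(x)+\lambda^{-1}a(R(x)),\qquad y=S(y)+\lambda\,b(S(y)).
\]
These identities exhibit the inverses $R^{-1}=\id+a/\lambda$ and
$S^{-1}=\id+\lambda b$, which is (ii). Next, (ii) implies (iii) because
$\lambda$ cancels in the product in~\eqref{eq:cop}. Finally, (iii) evaluated
at $(R(x),S(y))$ is (i).
\end{proof}

\begin{prop}[Transfer of the hypothesis and range of $\lambda$]
\label{prop:range}
Under the conditions of Property~\ref{prop:local}, the couple $(r,s)$
satisfies~\eqref{cond}, and
\begin{equation}\label{eq:range}
1-\frac1{M_f}\le\lambda\le\frac{M_g}{M_g-1}
\qquad\text{or}\qquad
\frac{m_g}{m_g-1}\le\lambda\le1-\frac1{m_f},
\end{equation}
where $M_g/(M_g-1)$ means $1$ if $M_g=\infty$.
\end{prop}

\begin{proof}
The left side of (i) gives nonnegative mass to every rectangle. So does the
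right side, whence $r(x)+s(y)-1\ge0$ almost everywhere.

The slopes of the chords of $F$ have infimum $m_f$ and supremum $M_f$. Those of
$a$ therefore have infimum $1/M_f-1$ and supremum $1/m_f-1$. As
$\id+a/\lambda$ is increasing, we get $\lambda\ge1-1/M_f$ if $\lambda>0$, and
$\lambda\le1-1/m_f$ if $\lambda<0$. Replacing $(f,\lambda)$ by $(g,1/\lambda)$
gives the two other bounds.
\end{proof}

\begin{rem}[Negative values occur]
Property~4 of~\cite{BBM} allows only the first interval in~\eqref{eq:range}.
For a counterexample, take
\[
F^{-1}(u)=G^{-1}(u)=u+\tfrac12u(1-u),\qquad
R^{-1}(u)=S^{-1}(u)=u-\tfrac12u(1-u).
\]
The four densities are smooth with values in $[2/3,2]$, so both couples
satisfy~\eqref{cond}. Both have the copula $uv-\frac14u(1-u)v(1-v)$, and the
only possible $\lambda$ is $-1$. The second interval is found in
\cite[Appendix~A.2]{BBM} and then discarded in A.3 through a sign error: the
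relation $1/f=1-\lambda+\lambda/r$ gives $1/r=1/(\lambda f)-1/\lambda+1$,
whereas $1/(\lambda f)+1/\lambda-1$ is used.
\end{rem}

\begin{rem}[Sharpness]
If $\lambda$ is interior to either interval, the chords of $\id+a/\lambda$ and
$\id+\lambda b$ have slopes bounded below by a positive constant. Both maps
fix $0$ and $1$, so their inverses are Lipschitz cumulative distribution
functions, and $\lambda$ is attained. The negative interval has interior
points whenever $m_f+m_g>1$.
\end{rem}

\begin{rem}[Degenerate margins]
If $f$ or $g$ is uniform, the copula of $\pi^+$ is $uv$. Then (i) becomes
$(x-R(x))(y-S(y))=0$, which holds exactly when $r$ or $s$ is uniform.
\end{rem}

\section{Indetermination and average likelihood}\label{sec:likelihood}

\begin{mydef}[Average likelihood]
For two densities $\pi,\pi'$ on $[0,1]^2$,
\[
\Lb(\pi,\pi')=\iint\pi(x,y)\,\pi'(x,y)\diff x\diff y\in[0,\infty].
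\]
\end{mydef}

\subsection{The minimization theorem}

Only~\eqref{cond} is assumed here. The margins may be degenerate and need not
be square integrable. Put $l_0=\int f^2+\int g^2-1$.

\begin{theorem}[Minimal average likelihood]\label{th:min}
For every $\pi_0\in\Omega_{f,g}$,
\[
\min_{\pi\in\Omega_{f,g}}\Lb(\pi,\pi)=\Lb(\pi^+,\pi^+)=\Lb(\pi^+,\pi_0)=l_0 .
\]
If $l_0<\infty$, then $\pi^+$ is the only minimizer.
\end{theorem}

\begin{proof}
If $(X,Y)$ has density $\pi\in\Omega_{f,g}$, then
\[
\Lb(\pi^+,\pi)=\mathbb E\,[f(X)+g(Y)-1]=l_0 .
\]
This holds in particular for $\pi=\pi^+$, so the Cauchy--Schwarz inequality
gives
\[
l_0^2=\Lb(\pi^+,\pi)^2\le\Lb(\pi^+,\pi^+)\,\Lb(\pi,\pi)=l_0\,\Lb(\pi,\pi).
\]
If $l_0<\infty$, divide by $l_0\ge1$. Equality forces the two densities to be
proportional, hence equal. If $l_0=\infty$, then
$\Lb(\pi,\pi)\ge\max(\int f^2,\int g^2)=\infty$ by Jensen's inequality in each
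variable.
\end{proof}

\subsection{A test of indetermination}

\subsubsection{The statistic $t_n$}

As in \cite[Section~3.3]{BBM}, the couple $(f,g)$ is now bounded and
nondegenerate. Put $K=M_fM_g$ and choose versions of the densities with
$0\le\pi^\times\le K$. Let $l_1=\Lb(\pi^\times,\pi^\times)$, so that
\[
l_1-l_0=\Bigl(\int f^2-1\Bigr)\Bigl(\int g^2-1\Bigr)>0 .
\]
Given independent observations $W_1,W_2,\dots$ with density $\pi$, one tests
$H_0:\pi=\pi^+$ against
\[
H_1:\ \pi\in\Omega^\times=\{\pi\in\Omega_{f,g}:\Lb(\pi,\pi^\times)\ge l_1\}
\]
by rejecting $H_0$ for large values of
$t_n=\frac1n\sum_{i=1}^n\pi^\times(W_i)$.

\subsubsection{Notation and two lemmas}

Let $P_0$ be the law with density $\pi^+$, and define
\[
\phi(\theta)=\log\int e^{\theta\pi^\times}\diff P_0,\qquad
\diff P_\theta=e^{\theta\pi^\times-\phi(\theta)}\diff P_0,\qquad
I(t)=\sup_{\theta\in\mathbb R}\{\theta t-\phi(\theta)\}.
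\]
The symbols $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to a sample from
$P_\theta$. Let $\Omega_t$ be the set of probability measures $Q$ on $[0,1]^2$
with $\int\pi^\times\diff Q\ge t$. The Kullback--Leibler divergence is
$D_{KL}(Q|P)=\int\log(\diff Q/\diff P)\diff Q$ if $Q\ll P$, and $\infty$
otherwise. Its infimum over $Q\in\Omega_t$ is written $D_{KL}(\Omega_t|P)$.

Since $f$ is positive and not constant, every $\pi\in\Omega_{f,g}$ satisfies
\begin{equation}\label{eq:belowK}
\Lb(\pi,\pi^\times)\le M_g\int f^2<M_gM_f=K .
\end{equation}

\begin{lemma}[The rate]\label{lem:rate}
The map $\phi'$ is an increasing bijection from $[0,\infty)$ to $[l_0,K)$, with
a smooth inverse $t\mapsto\theta_t$. For $t\in[l_0,K)$,
\[
I(t)=\theta_t\,t-\phi(\theta_t)=D_{KL}(\Omega_t|P_0).
\]
On this interval $I$ is continuous and strictly increasing, with $I(l_0)=0$.
\end{lemma}

\begin{proof}
Under $P_\theta$ the bounded variable $\pi^\times$ has mean $\phi'(\theta)$ and
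variance $\phi''(\theta)$. Theorem~\ref{th:min} and~\eqref{eq:belowK} give
$\phi'(0)=l_0<K$. For every $c<K$ we have $P_0(\pi^\times>c)>0$, because
$\pi^+\ge1$ wherever $f$ and $g$ are close enough to $M_f$ and $M_g$. Thus
$\pi^\times$ is not $P_0$-almost surely constant, so $\phi''>0$ and $\phi'<K$.
By convexity, for $\theta>0$,
\[
\phi'(\theta)\ge\frac{\phi(\theta)}{\theta}
\ge c+\frac1\theta\log P_0(\pi^\times>c).
\]
Hence $\phi'(\theta)\to K$ as $\theta\to\infty$, which proves the first
assertion.

The concave function $\theta\mapsto\theta t-\phi(\theta)$ is stationary at
$\theta_t$. This gives the formula for $I(t)$, and with it $I(l_0)=0$ and
$I'(t)=\theta_t>0$ for $t>l_0$. Finally, if $Q\in\Omega_t$ and $Q\ll P_0$, then
\[
D_{KL}(Q|P_0)=D_{KL}(Q|P_{\theta_t})
+\theta_t\int\pi^\times\diff Q-\phi(\theta_t)\ge I(t),
\]
with equality for $Q=P_{\theta_t}\in\Omega_t$.
\end{proof}

\begin{lemma}[Finite-sample bounds]\label{lem:bounds}
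If $t\ge l_0$ and $t'=t+K/\sqrt n<K$, then
\[
\tfrac34\,e^{-nI(t')-\theta_{t'}K\sqrt n}\le\mathbb P_0(t_n\ge t)\le e^{-nI(t)}.
\]
\end{lemma}

\begin{proof}
For every $\theta$,
\[
\mathbb P_0(t_n\ge t)
=\mathbb E_\theta\bigl[e^{-n(\theta t_n-\phi(\theta))}\,
\mathbf 1_{\{t_n\ge t\}}\bigr].
\]
The choice $\theta=\theta_t$ gives the upper bound. For $\theta=\theta_{t'}$,
the statistic $t_n$ has mean $t'$ and variance at most $K^2/(4n)$. By
Chebyshev's inequality, $|t_n-t'|\le K/\sqrt n$ with probability at least
$3/4$. On this event $t_n\ge t$ and
$\theta t_n-\phi(\theta)\le I(t')+\theta K/\sqrt n$, which gives the lower
bound.
\end{proof}

\subsubsection{Asymptotics of $t_n$}

\begin{theorem}[Deviations under $H_0$]\label{th:cramer}
For every $t\ge l_0$,
\[
\lim_{n\to\infty}\frac1n\log\mathbb P_0(t_n\ge t)=-I(t)=-D_{KL}(\Omega_t|P_0).
\]
\end{theorem}

\begin{proof}
For $t<K$, take logarithms in Lemma~\ref{lem:bounds}, divide by $n$, and use
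the continuity of $I$ and of $t\mapsto\theta_t$. The thresholds $t\ge K$ are
not needed below and are treated in appendix~\ref{sec:app}.
\end{proof}

\begin{theorem}[Bahadur slope]\label{th:bahadur}
Let $\pi\in\Omega^\times$ and $l=\Lb(\pi,\pi^\times)$. For almost every
sequence $w$ of independent draws from $\pi$,
\[
\lim_{n\to\infty}\frac1n\log\mathbb P_0\bigl(t_n\ge t_n(w)\bigr)
=-I(l)=-D_{KL}(\Omega_l|P_0).
\]
Moreover $I(l)\ge I(l_1)=D_{KL}(\Omega_{l_1}|P_0)>0$.
\end{theorem}

\begin{proof}
We have $l_0<l_1\le l<K$ by~\eqref{eq:belowK}, and $t_n(w)\to l$ by the strong
law of large numbers. For large $n$, Lemma~\ref{lem:bounds} therefore applies
with $t=t_n(w)$. Both $t$ and $t'$ tend to $l$, so both bounds equal
$e^{-nI(l)+o(n)}$. The remaining assertions are in Lemma~\ref{lem:rate}.
\end{proof}

\begin{rem}[Direction of the inequality]
The comparison of $I(l)$ with $I(l_1)$ is printed in the opposite direction in
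\cite[Theorem~3]{BBM}. That direction fails for
$\pi=\pi^\times+\varepsilon(f(x)-1)(g(y)-1)$, which lies in $\Omega^\times$ for
small $\varepsilon>0$ and has $l=l_1+\varepsilon(l_1-l_0)>l_1$. The slope at
$\pi$ is $2I(l)$, and $2I(l_1)$ is its minimum over $H_1$.
\end{rem}

\section{Conclusion}

The density $\pi^+$ is a sum of functions of one variable, so its mean is the
same under all couplings of $f$ and $g$. This alone yields the minimization
theorem. Its difference from independence is a product of functions of one
variable, and such a product determines its factors up to a nonzero constant
of either sign. This yields the margins that share a copula. The slope of the
test then requires only a change of measure, Chebyshev's inequality and the
law of large numbers.

\appendix
\section{Proof of Theorem~\ref{th:cramer} for $t\ge K$}\label{sec:app}

Let $A=\{\pi^\times=t\}$ and $p=P_0(A)$. Since $\pi^\times\le t$, the event
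$t_n\ge t$ means that every $W_i$ lies in $A$, so it has probability $p^n$.
The integral $\int e^{\theta(\pi^\times-t)}\diff P_0$ decreases to $p$ as
$\theta\to\infty$, so $I(t)=-\log p$. Finally, $\Omega_t$ consists of the laws
carried by $A$. If $p=0$, none of them is absolutely continuous with respect to
$P_0$, and $D_{KL}(\Omega_t|P_0)=\infty$. If $p>0$, each of them satisfies
\[
D_{KL}(Q|P_0)=D_{KL}\bigl(Q\,\big|\,P_0(\cdot\mid A)\bigr)-\log p,
\]
and the minimum is $-\log p$.\qed

\end{document}
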